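\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tri}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{The Price of Protection in Online Allocation\\ with an Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner allocates $T$ items online and without money to $n$ agents, each of whom must receive a prescribed share of the items. Values are i.i.d.\ from an unknown distribution on $[0,1]$. Yin, Agrawal and Zeevi showed that the optimal policy can be learned from selfish agents, but one bad-faith agent can shut their mechanism down. We ask how much of the optimal welfare can be \emph{guaranteed}, with every agent securing her part whatever the others do. We show that the worst-case loss is exactly $1/8$ per item as $T\to\infty$. The mechanism that attains this bound learns nothing about the distribution: it uses only the rank of each report among the same agent's earlier reports. In fact, for every share vector, no mechanism can guarantee asymptotically more than such rank-based mechanisms do in the worst case. We also guarantee a $4/5$ fraction of the optimal welfare, where the best previous rule can fall to $1-1/e$, and we show that no mechanism guarantees more than $2\sqrt2-2\approx0.828$.
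\end{abstract}

\section{Introduction}
Suppose that $T$ items arrive one at a time and that agent $i$ is entitled to a fraction $p_i$ of them. Values are private, and all are drawn independently from one distribution $F$ that the planner does not know. Yin, Agrawal and Zeevi \cite{YAZ} gave an approximately incentive compatible mechanism with sublinear regret for this problem. It estimates $F$ from the reports, and it stops allocating as soon as one agent's reports look different from the rest. The threat deters a selfish agent. It also lets a hostile agent leave everybody with nothing, and \cite{YAZ} lists bad-faith actors among its limitations.

With equal shares there is a natural remedy. The optimal policy serves the agent whose value has the best quantile, and each agent's quantile can be read from her own history. With unequal shares the optimal policy depends on $F$ even when it is written in quantiles, and the planner must decide whom to believe about $F$.

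For example, let one large agent hold half of the entitlement, and let many small agents split the other half. Values are $0$ or $1$. In world A the value $1$ is rare, so that half of the items are wanted by some small agent. It is then optimal to give the small agents priority. In world B each agent wants half of the items, and it is optimal to give the large agent priority. Now let the small agents report as in A and the large agent as in B. The planner cannot tell which side is honest, and both sides claim a quarter of the items. In one of the two worlds, the honest side must lose at least $T/8$.

Our main result is that nothing worse ever happens. For all shares there is a mechanism that guarantees each truthful agent a certain utility against arbitrary behavior of the others, and for every $F$ these guarantees add up to the optimal welfare less $T/8+o(T)$. The mechanism is approximately incentive compatible, never stops, and meets the shares exactly. Since it uses only ranks, the result also measures what learning $F$ is worth in this model: at most $1/8$ per item, and sometimes that much.

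\paragraph*{Organization}
Section~\ref{sec:lit} covers earlier work and Section~\ref{sec:model} sets up the model. The mechanism and the theorems are in Section~\ref{sec:main}. Section~\ref{sec:ideas} explains the arguments, and Section~\ref{sec:details} and the appendix carry them out. Section~\ref{sec:future} says what remains open.

\section{Literature review}\label{sec:lit}
Guarantees against arbitrary opponents in repeated allocation go back to Gorokh, Banerjee and Iyer \cite{GBI}. They are usually stated as a fraction of an agent's \emph{ideal utility}, the value of her favorite $p_iT$ items. The best such fraction is $1-1/e$; see Lin et al.\ \cite{LOFBT} for the history and for an extension to queues. The ideal utilities are not jointly feasible. Our benchmark is the optimal welfare, which is feasible, so any loss is due to protection alone.

The closest work is by Cs\'oka \cite{Cs25}. Without a prior, he guarantees each agent her \emph{fair floor}, which is her utility under what we call the proportional rule (Section~\ref{sec:ratio}). He also shows that no policy respecting the shares can give \emph{every} agent more than $1.147$ times her floor. This Pareto statement does not bound the sum of the utilities. In the model of \cite{YAZ}, the floors can add up to only $1-1/e$ of the optimal welfare, and they can lose $0.148$ per item. We improve these figures to $4/5$ and $1/8$, and we know of no earlier lower bound for this benchmark.

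Several of our tools are borrowed. Accounts that record the effect of each report on other agents come from Safronov \cite{Saf} and from the guaranteed utility mechanism of Cs\'oka et al.\ \cite{CLRT}. Replacing a deviator's reports by random draws appears in Jackson and Sonnenschein \cite{JS}, and Santos et al.\ \cite{SFL} combine it with a conversion to quantiles. Theorem~\ref{thm:online} adapts these ideas. The feasibility inequalities we use are those of Border \cite{Bor}, and mixtures of priority orders appear in \cite{CDW}. The new content lies in Theorems~\ref{thm:rules}--\ref{thm:ordinal}.

Other recent papers study different requirements. Halpern, Psomas and Zhang \cite{HPZ} analyze quantile rules under dominant strategy incentives, without prescribed shares. Dai, Blanchard and Jaillet \cite{DBJ} obtain efficiency without a prior by auditing winners.

\section{Problem formulation}\label{sec:model}
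\subsection*{The offline problem}
There are $n\ge2$ agents with shares $p_i>0$ that sum to one. Write $p(S)=\sum_{i\in S}p_i$. The values $X_1,\dots,X_n$ of an item are i.i.d.\ from a distribution $F$ on $[0,1]$, which may have atoms. As in \cite{YAZ}, $\OPT(F)$ is the largest expected value of the recipient among randomized policies that select each agent $i$ with probability $p_i$. We write $W(q)=\OPT(\Bern(q))$.

We measure quantiles from the top, so a small quantile means a high value. Let $Q$ be uniform on $[0,1]^n$.

\begin{definition}[Rank rule]
A rank rule $\pi$ maps $[0,1]^n$ to probability vectors over the agents, where $\pi_i$ is nonincreasing in coordinate $i$, is nondecreasing in the other coordinates, and satisfies $\E\pi_i(Q)=p_i$. Put
\[
y_i(q)=\E\big[\pi_i(Q)\1\{Q_i\le q\}\big],\qquad Y=\sum_iy_i,\qquad R_i(F)=\int_0^1y_i(1-F(x))\,dx .
\]
The rule is \emph{$(\alpha,\varepsilon)$-good} if $\sum_iR_i(F)\ge\alpha\OPT(F)-\varepsilon$ for all $F$.
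\end{definition}
Thus $R_i(F)$ is agent $i$'s utility per item when $\pi$ is applied to the true quantiles. Throughout, $\alpha\in[0,1]$ and $\varepsilon\ge0$.

\subsection*{The online problem: guaranteed utility}
In each round $t\le T$, agent $i$ privately learns a fresh value $X_{i,t}\sim F$. The agents send messages, and the planner allocates the item. Agent $i$ must end with $p_iT$ items, which we assume is an integer. Her utility $U_i$ is the sum of her values for them.

A mechanism may depend on $p$ and $T$ but not on $F$. It may use any messages, and in particular it may ask the agents about $F$. Strategies may depend on $F$. Opponents may coordinate and may know the entire past, but they do not observe the current or future values of the agents they oppose.

\begin{definition}[Secure mechanism]
The guaranteed utility of agent $i$ is
\[
G_i(F)=\frac1T\,\sup_{\sigma_i}\,\inf_{\sigma_{-i}}\E[U_i],
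\]
where $\sigma_i$ is her strategy and $\sigma_{-i}$ is the joint strategy of the others. A mechanism is \emph{$(\alpha,\varepsilon)$-secure} if $\sum_iG_i(F)\ge\alpha\OPT(F)-\varepsilon$ for all $F$.
\end{definition}
An agent can always fall back on her guarantee. Hence every Nash equilibrium of a secure mechanism has welfare at least $\alpha\OPT(F)-\varepsilon$ per item.

\section{Algorithm and main results}\label{sec:main}
The mechanism takes a rank rule $\pi$ and a parameter $\delta\in(0,1)$. Set
\[
L=\ln(6nT/\delta),\qquad \beta=\sqrt{TL},\qquad D=\lceil6n\beta\rceil .
\]
The \emph{tests} are the functions $\1\{q_i\le k/T\}$ and $\pi_i(q)\1\{q_i\le k/T\}$ on $[0,1]^n$, for $i\le n$ and $k=0,\dots,T$. For a test $g$, let
\[
g^{(j)}(q)=\E\,g(q_1,\dots,q_j,Q_{j+1},\dots,Q_n),\qquad \Delta_jg=g^{(j)}-g^{(j-1)} .
\]

\paragraph{Algorithm 1.}
Agent $j$ has $p_jT$ slots for items. Of these, $\min(D,p_jT)$ are \emph{reserve} slots and the rest are \emph{regular}. She also has an account $Z_{j,g}=0$ for each test $g$. In round $t$:
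\begin{enumerate}
\item Collect simultaneous reports $\tilde X_{j,t}$, and attach a fresh uniform tie-breaker $\zeta_{j,t}\in[0,1]$ to each.
\item If $j$ is not flagged, let $\hat Q_{j,t}$ be the fraction of rounds $s\le t$ with $(\tilde X_{j,s},\zeta_{j,s})\ge(\tilde X_{j,t},\zeta_{j,t})$ lexicographically. If $j$ is flagged, draw $\hat Q_{j,t}$ uniformly from $[0,1]$.
\item Draw a nominee $I_t\sim\pi(\hat Q_t)$ and put the item in a free regular slot of hers. If she has none, use any agent's free reserve slot, and failing that, any free slot.
\item Add $\Delta_jg(\hat Q_t)$ to every account $Z_{j,g}$. Flag $j$ permanently if $|Z_{j,g}|>3\beta$ for some $g$.
\end{enumerate}

\begin{theorem}[Implementation]\label{thm:online}
Algorithm 1 always gives agent $i$ exactly $p_iT$ items. Whatever the untruthful agents do, the following hold with probability at least $1-\delta$.
\begin{enumerate}
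\item[(a)] Every truthful agent $i$ has $U_i\ge TR_i(F)-4D$.
\item[(b)] If all agents other than $i$ are truthful, then $U_i\le TR_i(F)+3D$.
\end{enumerate}
\end{theorem}
So a lone deviator gains at most $7D$ with probability $1-2\delta$, which is approximate Bayesian incentive compatibility in the sense of \cite{YAZ}. With $\delta=1/T$, an $(\alpha,\varepsilon)$-good rule yields an $\big(\alpha,\varepsilon+O(n^2\sqrt{\log(nT)/T})\big)$-secure mechanism.

\begin{theorem}[Good rules exist]\label{thm:rules}
For every $n$ and every share vector there is
\begin{enumerate}
\item[(a)] a $(1,1/8+\eta)$-good rank rule for each $\eta>0$, and
\item[(b)] a $(4/5,0)$-good rank rule.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<c<1$, $p_1=1-c$, and $p_i=c/(n-1)$ for $i>1$. Every $(\alpha,\varepsilon)$-secure mechanism, for any horizon, satisfies
\[
2\varepsilon\ge\alpha(1+c)-(1+c^2)-c^n+\frac{\ln(1-c)}{n-1}.
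\]
\end{theorem}
Let $n\to\infty$, first with $c=1/2$ and then with rational $c$ tending to $\sqrt2-1$. Together with Theorems~\ref{thm:online} and~\ref{thm:rules}, this gives the following.

\begin{corollary}[The price of protection]
The least $\varepsilon$ such that every share vector admits $(1,\varepsilon+o(1))$-secure mechanisms as $T\to\infty$ is exactly $1/8$. The supremum of the $\alpha$ such that every share vector admits $(\alpha,o(1))$-secure mechanisms lies in $[4/5,\,2\sqrt2-2]$.
\end{corollary}

Finally, Algorithm 1 with a suitable rule is asymptotically optimal for each individual share vector, under either measure of loss.

\begin{theorem}[Learning does not improve security]\label{thm:ordinal}
If some mechanism, for some horizon, is $(\alpha,\varepsilon)$-secure for the shares $p$, then for each $\eta>0$ there is an $(\alpha,\varepsilon+\eta)$-good rank rule for $p$.
\end{theorem}

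\section{Proof ideas}\label{sec:ideas}
\paragraph{Proof ideas for Theorem~\ref{thm:rules}}
Part (a) is the main work. One rule has to do well for all $F$ at once, and the shares may be spread over arbitrarily many scales.

\paragraph{Step 1} By duality, it suffices to compare the optimal transport dual of the offline problem with $\int W(1-F(x))\,dx$. This integral is the welfare of a planner who may choose a different policy for each threshold $x$.

\paragraph{Step 2} We remove $n$ and $p$ from the problem. Index agents by their cumulative share $u$, and thresholds by the optimal welfare $v$ available at them. A majorization argument shows that every instance is at least as favorable as one fixed instance, described by a measure $\nu$ on the triangle $u\le v$.

\paragraph{Step 3} We solve that instance explicitly with loss $1/8$.

For part (b) we mix two rules. One is accurate when high values are rare, and the other when they are common.

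\paragraph{Proof ideas for Theorems~\ref{thm:online}, \ref{thm:lower} and~\ref{thm:ordinal}}
The accounts of a test add up to the deviation of that test from its mean. A truthful agent's accounts stay small by concentration, and flagging keeps everyone else's small. For the converse results, we let different agents defend their guarantees for different distributions in the same run. The guarantees then have to satisfy Border's inequalities.

\section{Proof details}\label{sec:details}
Write $\ell(r)=-\ln(1-r^+)$. We begin with three general lemmas.

\begin{lemma}\label{lem:W}
The function $W$ is nondecreasing and $n$-Lipschitz, with $W(0)=0$. For every set $S$ of agents,
\begin{equation}\label{eq:cut}
W(q)\le p(S)+1-(1-q)^{n-|S|}.
\end{equation}
A rank rule with $Y\ge\alpha W-\varepsilon$ on $[0,1]$ is $(\alpha,\varepsilon)$-good.
\end{lemma}
\begin{proof}
A randomized policy can be run on any random vector coupled with the values, by sampling that vector from its conditional law. Coupling two Bernoulli vectors monotonically gives the first claim. For \eqref{eq:cut}, the agents in $S$ contribute at most $p(S)$, and the others contribute only if one of them has value $1$. Finally, for each $x$, a policy for $F$ induces a policy for the indicators $\1\{X_i>x\}$. Integrating over $x$ gives $\OPT(F)\le\int_0^1W(1-F(x))\,dx$, which implies the last claim.
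\end{proof}

The next lemma is a form of the classical majorization inequality.

\begin{lemma}\label{lem:maj}
Let $H,H_0\ge0$ be integrable on $[0,\infty)$, with $H$ nonincreasing. If $\int_s^\infty H\ge\int_s^\infty H_0$ for all $s\ge0$, then $\int_0^\infty(1-e^{-H})\ge\int_0^\infty(1-e^{-H_0})$.
\end{lemma}
\begin{proof}
By concavity, the difference of the integrands is at least $e^{-H}(H-H_0)$. The function $e^{-H}$ is nondecreasing, so it is a mixture of indicators of right half-lines. The integral of $H-H_0$ over each such half-line is nonnegative.
\end{proof}

For $\lambda\in[0,\infty)^n$, let
\[
\mathcal E(\lambda,F)=\E\max_i(X_i-\lambda_i)^++\lambda\cdot p=\int_0^\infty\Big(1-\prod_iF(s+\lambda_i)\Big)ds+\lambda\cdot p .
\]
When $\min_i\lambda_i=0$, this is the usual dual objective of the offline problem.

\begin{lemma}\label{lem:dual}
Suppose that
\begin{equation}\label{eq:dual}
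\mathcal E(\lambda,F)\ge\alpha\int_0^1W(1-F(x))\,dx-\varepsilon
\end{equation}
for all $\lambda\ge0$ and all finitely supported $F$ with $F(0)>0$. Then for each $\eta>0$ there is an $(\alpha,\varepsilon+\eta)$-good rank rule.
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $K\ge\max(2,n/\eta)$ equal bins. A \emph{priority order} is a total order on the pairs (agent, bin) in which $(i,k)$ precedes $(i,k+1)$. It selects the agent whose pair comes first. Mixtures of priority orders have the monotonicity required of a rank rule. We seek a mixture with
\[
y_i(1)\le p_i\quad(i\le n),\qquad Y(k/K)\ge b_k:=\alpha W(k/K)-\varepsilon\quad(1\le k<K).
\]
Such a mixture has $y_i(1)=p_i$, because both sides sum to one. Since $Y$ is nondecreasing, Lemma~\ref{lem:W} then gives $Y\ge\alpha W-\varepsilon-n/K$ everywhere, as required.

If there is no such mixture, a separating hyperplane gives $a_k,\lambda_i\ge0$ such that every priority order has
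\begin{equation}\label{eq:sep}
\sum_ka_k\big(Y(k/K)-b_k\big)+\sum_i\lambda_i\big(p_i-y_i(1)\big)<0 .
\end{equation}
A common shift of the $\lambda_i$ changes nothing, so assume $\min_i\lambda_i=0$. An order that always selects an agent with $\lambda_i=0$ shows that $a\ne0$. Rescale so that $\sum_ka_k=1$.

Give bin $k$ the value $x_k=\sum_{k\le j<K}a_j$, and let $F$ be the law of the value of a uniform bin. Then $F(0)>0$ and $\int_0^1W(1-F(x))\,dx=\sum_ka_kW(k/K)$. Moreover, $\sum_ka_kY(k/K)$ is the expected value of the selected agent. Order the pairs by decreasing $x_k-\lambda_i$, breaking ties by $k$ and then by $i$. For this order the left side of \eqref{eq:sep} equals $\mathcal E(\lambda,F)-\sum_ka_kb_k$, which is nonnegative by \eqref{eq:dual}. This is a contradiction.
\end{proof}

\subsection{Additive loss $1/8$ (Theorem~\ref{thm:rules}(a))}
Let $\Tri=\{(u,v):0<u\le v<1\}$ and $\Tri[a,b]=\{(u,v)\in\Tri:a\le u,\ v\le b\}$. Define a measure $\nu$ on $\Tri$ as the sum of the measure $dt$ on the diagonal $\{(t,t)\}$ and the measure $(1-v+u)^{-2}\,du\,dv$ off the diagonal. Direct integration gives
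\begin{equation}\label{eq:nu}
\nu(\Tri[a,b])=\ell(b-a)\qquad(a,b\in[0,1]).
\end{equation}
The following lemma is proved in Appendix~\ref{app:mu}. One can think of $\mu$ as describing a point selected from a Poisson process with intensity $\nu$.

\begin{lemma}\label{lem:mu}
There is a measure $\mu$ on $\Tri$ such that $\mu(A)\le1-e^{-\nu(A)}$ for all measurable $A$, and
\[
\mu\{v\le t\}\ge t-\tfrac18,\qquad\mu\{u<t\}\le t\qquad(0\le t\le1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(a)]
We verify \eqref{eq:dual} with $\alpha=1$ and $\varepsilon=1/8$. Fix $\lambda$ and $F$ as in Lemma~\ref{lem:dual}. On $[0,\infty)$ define
\begin{gather*}
m(x)=W(1-F(x)),\qquad h(x)=-\ln F(x),\qquad H(s)=\sum_ih(s+\lambda_i),\\
z(t)=p(\{i:\lambda_i>t\}),\qquad N(t)=\#\{i:\lambda_i\le t\}.
\end{gather*}
The functions $m,h,H,z$ are bounded and nonincreasing, and the first three vanish on $[1,\infty)$. We have $\int z=\lambda\cdot p$ and $\mathcal E(\lambda,F)=\int(1-e^{-H})+\int z$. Applying \eqref{eq:cut} with $S=\{i:\lambda_i>t\}$ gives
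\begin{equation}\label{eq:rect}
\ell\big(m(x)-z(t)\big)\le N(t)h(x)\qquad(x,t\ge0).
\end{equation}

Let $|\cdot|$ denote length, and define a weight on $\Tri$ by
\[
\xi(v)=|\{x\ge0:m(x)\ge v\}|,\qquad\Lambda(u)=|\{t\ge0:z(t)>u\}|,\qquad w(u,v)=(\xi(v)-\Lambda(u))^+ .
\]
Put $H_0(s)=\nu\{w>s\}$. For $s\ge0$, the set of $t\ge0$ with $z(t)\le u$ and $m(t+s)\ge v$ is an interval of length $(w(u,v)-s)^+$. Tonelli's theorem, \eqref{eq:nu} and \eqref{eq:rect} therefore give
\[
\int_s^\infty H_0=\int(w-s)^+d\nu=\int_0^\infty\nu\big(\Tri[z(t),m(t+s)]\big)\,dt\le\int_0^\infty N(t)h(t+s)\,dt=\int_s^\infty H .
\]
Now Lemmas~\ref{lem:maj} and~\ref{lem:mu} yield
\begin{align*}
\int_0^\infty(1-e^{-H})&\ge\int_0^\infty(1-e^{-H_0})\ge\int_0^\infty\mu\{w>s\}\,ds\ge\int\big(\xi(v)-\Lambda(u)\big)\,d\mu\\
&=\int_0^1\mu\{v\le m(x)\}\,dx-\int_0^\infty\mu\{u<z(t)\}\,dt\ \ge\ \int_0^1m-\frac18-\int_0^\infty z .
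\end{align*}
This is \eqref{eq:dual}.
\end{proof}

\subsection{Ratio $4/5$ (Theorem~\ref{thm:rules}(b))}\label{sec:ratio}
Let $E_i=-\ln(1-Q_i)$, so that the $E_i$ are independent unit exponentials. We toss a fair coin between two rules, breaking ties by index in each. Fix $q<1$, and put $s=\ell(q)$ and $v=W(q)$. Note that $v<1$ by \eqref{eq:cut}. Since $Y(1)=1$, it suffices by Lemma~\ref{lem:W} to show that $Y(q)\ge4v/5$.

\paragraph{The cutoff rule}
Let $\omega$ solve $\omega'=\sum_i(p_i-\omega)^+$ with $\omega(0)=0$. It increases toward $\max_ip_i$. Let $\tau_i$ be the time at which it reaches $p_i$, so $\tau_i=\infty$ for the largest shares. The rule selects the smallest $E_i$ among the agents with $E_i\le\tau_i$.

Put $A(r)=\sum_i\min(r,\tau_i)$. Then $\omega'(0)=1$ and $\omega''=-A'\omega'$ almost everywhere, so $\omega'=e^{-A}$. Hence
\[
y_i(q)=\int_0^{\min(s,\tau_i)}e^{-A(r)}\,dr=\min(p_i,\omega(s)).
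\]
This shows that the rule meets the shares and that $Y(q)=1-e^{-A(s)}$.

Let $S=\{i:\tau_i\le s\}$, $a=1-\exp(-\sum_{i\in S}\tau_i)$ and $b=1-e^{-(n-|S|)s}$. The rule selects from $S$ only if some $i\in S$ has $E_i\le\tau_i$. So $p(S)\le a$, and \eqref{eq:cut} gives $v\le a+b$. Therefore
\begin{equation}\label{eq:cutoff}
Y(q)=1-(1-a)(1-b)\ge1-(1-v/2)^2=v-v^2/4 .
\end{equation}

\paragraph{The proportional rule}
This rule, from \cite{Cs25}, selects the smallest $E_i/p_i$. It has $y_i(q)=p_i(1-e^{-s/p_i})$.

Cut $[0,1]$ into consecutive intervals of lengths $p_i$, in increasing order of length. Let $H=s/p_i$ on the interval of agent $i$, and $H=0$ beyond $1$. By \eqref{eq:cut}, $\int_u^\infty H\ge\ell(v-u)$ whenever $u$ is an endpoint of an interval. Between endpoints the left side is linear and the right side is convex, so the inequality holds for all $u\ge0$. Lemma~\ref{lem:maj} with $H_0(u)=\1\{u<v\}/(1-v+u)$ gives
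\begin{equation}\label{eq:prop}
Y(q)=\int_0^\infty(1-e^{-H})\ge v-\int_0^ve^{-1/(1-r)}\,dr .
\end{equation}

\paragraph{The mixture}
By \eqref{eq:cutoff} and \eqref{eq:prop}, the mixture has $v-Y(q)\le\int_0^v\phi$, where $\phi(r)=r/4+\frac12e^{-1/(1-r)}$. The second derivative of $\phi$ has the sign of $2r-1$. Since $\phi(1/3)<0.195$ and $|\phi'(1/3)|<0.002$, concavity gives $\phi<1/5$ on $[0,1/2]$. By convexity on $[1/2,1)$, the function $\phi-1/5$ changes sign at most once, from negative to positive. Thus $\int_0^v(\phi-1/5)$ is largest at $v=0$ or at $v=1$. We have
\[
\int_0^1e^{-1/(1-r)}\,dr=\int_1^\infty t^{-2}e^{-t}\,dt=0.14849\ldots<0.15,
\]
so $\int_0^1\phi<1/5$. Hence $v-Y(q)\le v/5$. \qed

\paragraph{The proportional rule alone}
The two figures in Section~\ref{sec:lit} come from the following instances, both with $F=\Bern(q)$ and $n\to\infty$. First, let $n-1$ agents have share $q=n^{-2}$. Then $W(q)\sim nq$, whereas $Y(q)\sim(1-1/e)nq$. Second, let $q=n^{-1/2}$ and $p_i=q(1-q)^{i-1}$ for $i<n$. Serving the first agent with value $1$, or else agent $n$, meets the shares, so $W(q)\to1$. However, $1-Y(q)=\sum_ip_i(1-q)^{1/p_i}\to\int_0^1e^{-1/r}dr=0.148\ldots$.

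\subsection{Limits of arbitrary mechanisms (Theorems~\ref{thm:lower} and~\ref{thm:ordinal})}
Fix a mechanism and abbreviate $G_i(q)=G_i(\Bern(q))$. Clearly $0\le G_i(q)\le\min(p_i,q)$.

\begin{lemma}\label{lem:border}
For all $q_1,\dots,q_n\in[0,1]$, we have $\sum_iG_i(q_i)\le1-\prod_i(1-q_i)$.
\end{lemma}
\begin{proof}
Let each agent $i$ independently draw her values from $\Bern(q_i)$ and follow a strategy that guarantees $G_i(q_i)-\eta$. From her point of view, the others follow a legitimate joint strategy, since they could simulate these values themselves. So all $n$ guarantees hold in this one run. An item contributes to welfare only if someone values it, which happens with probability $1-\prod_i(1-q_i)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $q$ by $(1-q)^{n-1}=1-c$, so that $q\le\ell(c)/(n-1)$. Under $\Bern(q)$, serve a random agent $i>1$ with value $1$ if there is one, and agent $1$ otherwise. This meets the shares, so $W(q)\ge c$. Under $\Bern(1-c)$, serve agent $1$ if her value is $1$, and otherwise a random highest-value agent among the rest. This also meets the shares, so $W(1-c)\ge1-c^n$. Security for these two distributions implies
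\[
\alpha c-\varepsilon\le q+\sum_{i>1}G_i(q),\qquad\alpha-c^n-\varepsilon\le G_1(1-c)+c .
\]
Add the two inequalities, and use $G_1(1-c)+\sum_{i>1}G_i(q)\le1-c(1-c)$ from Lemma~\ref{lem:border}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Take $\lambda$ and $F$ as in Lemma~\ref{lem:dual}. By Lemma~\ref{lem:border} and then $G_i\le p_i$,
\[
\mathcal E(\lambda,F)\ge\sum_i\Big(\int_0^\infty G_i(1-F(s+\lambda_i))\,ds+\lambda_ip_i\Big)\ge\int_0^1\sum_iG_i(1-F(x))\,dx .
\]
Security gives $\sum_iG_i(q)\ge\alpha W(q)-\varepsilon$ for all $q$. So \eqref{eq:dual} holds, and Lemma~\ref{lem:dual} applies.
\end{proof}

\section{Limitations and Future Directions}\label{sec:future}
The additive price of protection is settled, but the worst-case ratio is not. We conjecture that it is $2\sqrt2-2$. By Lemma~\ref{lem:dual}, it would suffice to prove \eqref{eq:dual} with this $\alpha$ and $\varepsilon=0$. Whatever the value is, Algorithm 1 attains it by Theorem~\ref{thm:ordinal}.

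Our objective is the sum of the guarantees, and an individual guarantee can be below the fair floor. The rule in Theorem~\ref{thm:rules}(a) comes from a linear program and has no closed form here. We have not optimized the dependence of $D$ on $n$. Finally, the lower bound protects each agent against all the others at once. It would be interesting to know how the price falls when the number of bad-faith agents is limited.

\appendix
\section{Proof of Lemma~\ref{lem:mu}}\label{app:mu}
\paragraph{Construction}
We set $d\mu=f\,d\nu$. The density $f$ is invariant under the reflection $(u,v)\mapsto(1-v,1-u)$, which preserves $\nu$. Let $\gamma=34/5-16/e=0.9139\ldots$.
\begin{itemize}
\item \emph{Diagonal points} $(t,t)$. With $r=\min(t,1-t)$, let $f=3/4$ if $r\ge1/4$, and $f=2/5+\gamma r$ otherwise.
\item \emph{Side points}, with $u<v\le1/2$, and their reflections. With depth $d=\min(u,1/2-v)$, let $f=\frac14(1+4d)^2e^{-4d}$.
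\item \emph{Crossing points}, with $u<1/2<v$. With $r=\max(u,1-v)$, let $f=r/2$ if $r\ge1/4$, and $f=0$ otherwise.
\end{itemize}

\paragraph{The bound on $\mu(A)$}
The diagonal has mass $3/8+1/5+\gamma/16=1-1/e$. Along it, $f$ is nonincreasing in the distance from the center. So among diagonal sets of length $a$, the centered interval is the heaviest. If $a\le1/2$, its mass is $3a/4\le1-e^{-a}$. For $a>1/2$, note that $2/5+\gamma r\ge e^{2r-1}$ on $[0,1/4]$, by convexity and a check at the endpoints. The complement of the interval then has mass at least $2\int_0^{(1-a)/2}e^{2r-1}dr=e^{-a}-e^{-1}$. So the interval again has mass at most $1-e^{-a}$.

On side points, $f$ increases from $1/4$ to $1/e$ as the depth goes from $0$ to $1/4$. By \eqref{eq:nu}, the side points of depth at least $d$ have $\nu$-measure
\[
2\ell(\tfrac12-2d)-(1-4d)=-1-\ln\big(\tfrac14(1+4d)^2e^{-4d}\big).
\]
For $r\in[1/4,1/2]$, the off-diagonal points with $f\ge r/2$ are those of $\Tri[0,1-r]\cup\Tri[r,1]$. They have $\nu$-measure
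\[
2\ell(1-r)-\ell(1-2r)-1=-1-\ln(r/2).
\]
Thus, off the diagonal, $\nu\{f\ge\theta\}=-1-\ln\theta$ for all $\theta\in[1/8,1/e]$. The decreasing rearrangement of $f$ there is $t\mapsto e^{-1-t}$, cut off when it reaches $1/8$. An off-diagonal set of $\nu$-measure $b$ therefore has mass at most $e^{-1}(1-e^{-b})$.

If the diagonal and off-diagonal parts of $A$ have $\nu$-measures $a\le1$ and $b$, then
\[
\mu(A)\le1-e^{-a}+e^{-a}(1-e^{-b})=1-e^{-\nu(A)} .
\]

\paragraph{The marginals}
Let $M(t)=\mu\{v\le t\}$, which is absolutely continuous. The rearrangement shows that the side points have mass $1/e-1/4$ and the crossing points have mass $1/8$. So $M(1)=7/8$, and $M(1/2)=3/8$ by symmetry. To obtain $M(t)\ge t-1/8$, it suffices to prove
\[
M'\le1\text{ on }(0,\tfrac12),\qquad M'\ge1\text{ on }(\tfrac12,\tfrac34),\qquad M'\le1\text{ on }(\tfrac34,1).
\]

Let $v=1/2-r$ or $v=1-r$, where $0<r<1/2$. The side points with second coordinate $v$ have depth $d\le r$. Since $(1+4d)e^{-4d}\le1$, they have $f\le(1+4r)/4$. The integral of $(1-v+u)^{-2}\,du$ over them is $(1-2r)/(1+2r)$. Their contribution to $M'(v)$ is therefore at most
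\[
\frac{(1+4r)(1-2r)}{4(1+2r)}\le\frac14 .
\]

For $v<1/2$ there are no crossing points, so $M'(v)\le3/4+1/4$.

For $v=1-r$ with $1/4<r<1/2$, the diagonal contributes $3/4$. The crossing points with $u\le r$ contribute $\frac r2\int_0^r(r+u)^{-2}du=1/4$. So $M'(v)\ge1$.

For $v=1-r$ with $0<r<1/4$,
\[
M'(v)\le\frac25+\gamma r+\frac14+\frac12\int_{1/4}^{1/2}\frac{u\,du}{(r+u)^2}.
\]
The right side is convex in $r$. At $r=0$ it equals $\frac{13}{20}+\frac12\ln2<0.997$. At $r=1/4$ it equals $\frac{13}{20}+\frac\gamma4+\frac12(\ln\frac32-\frac16)<0.998$. So $M'(v)\le1$.

Finally, symmetry gives $\mu\{u<t\}=7/8-M(1-t)\le t$. \qed

\section{Proof of Theorem~\ref{thm:online}}
There are $T$ slots and each item fills one, so the shares are met exactly.

\paragraph{Concentration}
Define the true quantile
\[
Q_{j,t}=1-F(X_{j,t})+(1-\zeta_{j,t})\big(F(X_{j,t})-F(X_{j,t}-)\big).
\]
These variables are i.i.d.\ uniform. Almost surely they reverse the lexicographic order of the pairs $(X_{j,t},\zeta_{j,t})$. Also,
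\begin{equation}\label{eq:quant}
Q_{j,t}<1-F(x)\ \Longrightarrow\ X_{j,t}>x\ \Longrightarrow\ Q_{j,t}\le1-F(x).
\end{equation}
Let $\epsilon_t=\sqrt{L/t}$, so that $\sum_t\epsilon_t\le2\beta$. We use two standard bounds, each of which fails with probability at most $2e^{-2L}$.
\begin{enumerate}
\item[(C1)] The DKW inequality \cite{Mas}: the empirical distribution function of $Q_{j,1},\dots,Q_{j,t}$ is uniformly within $\epsilon_t$ of the identity.
\item[(C2)] The maximal Azuma--Hoeffding inequality (see \cite{Hoe}): if each of $T$ adapted terms lies conditionally in an interval of length one, then all partial sums are within $\beta$ of the sums of the conditional means.
\end{enumerate}
There are at most $4nT$ tests. We use (C1) for every $j$ and $t$. We use (C2) three times for each pair $(j,g)$, twice for each pair $(i,k)$, and twice more for each agent. This makes at most $16n^2T$ events, so all of them hold with probability at least $1-\delta$. Assume from now on that they do.

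\paragraph{All accounts stay small}
As a function of coordinate $j$, the increment $\Delta_jg$ is monotone, has oscillation at most one, and has mean zero under the uniform law. The direction of monotonicity depends only on $j$ and $g$.

Let $j$ be truthful, and let $Q^\pm_{j,t}$ be $Q_{j,t}\pm\epsilon_t$ clipped to $[0,1]$. While $j$ is not flagged, (C1) gives $Q^-_{j,t}\le\hat Q_{j,t}\le Q^+_{j,t}$. So $\Delta_jg(\hat Q_t)$ lies between the two values obtained by substituting $Q^\pm_{j,t}$ in coordinate $j$. Condition on the past and on the other coordinates of $\hat Q_t$. Then $Q_{j,t}$ is still uniform, and the law of $Q^\pm_{j,t}$ is within $\epsilon_t$ of uniform in total variation. Both substituted values thus have conditional mean in $[-\epsilon_t,\epsilon_t]$. By (C2), $|Z_{j,g}|\le3\beta$ throughout, so $j$ is never flagged.

Any agent's accounts are at most $3\beta+1$ in absolute value up to the round in which she is flagged. Afterwards their increments have conditional mean zero. By (C2), every account ends with $|Z_{j,g}|\le5\beta$. Since $\sum_j\Delta_jg=g-\E g(Q)$, every test satisfies $|\sum_tg(\hat Q_t)-T\E g(Q)|\le5n\beta$. Applying (C2) to the draws of the nominees, we obtain for all $i$ and all $q\in\{0,1/T,\dots,1\}$
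\begin{align}
\#\{t:\hat Q_{i,t}\le q\}&\le Tq+5n\beta,\label{eq:marg}\\
\big|\#\{t:I_t=i,\ \hat Q_{i,t}\le q\}-Ty_i(q)\big|&\le D.\label{eq:wins}
\end{align}

\paragraph{Slots}
By \eqref{eq:wins} with $q=1$, each agent is nominated at least as often as she has regular slots. The excess nominations of all agents therefore add up to exactly the number of reserve slots, and the last fallback in step 3 is never used. Each agent loses at most $2D$ of the items for which she is nominated, and she receives at most $D$ other items.

\paragraph{Part (a)}
Let $i$ be truthful. Fix $x$, and round $1-F(x)$ down to a grid point $q$. By (C2), at most $\sum_t2\epsilon_t+\beta\le5\beta$ rounds have $|Q_{i,t}-q|\le\epsilon_t$. In every other round, $\hat Q_{i,t}\le q$ implies $Q_{i,t}<q$, and hence $X_{i,t}>x$ by \eqref{eq:quant}. Since $y_i$ is $1$-Lipschitz, \eqref{eq:wins} gives
\[
\#\{t:I_t=i,\ X_{i,t}>x\}\ge Ty_i(1-F(x))-1-D-5\beta\ge Ty_i(1-F(x))-2D .
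\]
Integrating over $x\in[0,1]$ and subtracting the lost items gives $U_i\ge TR_i(F)-4D$.

\paragraph{Part (b)}
Let $a(q)=\E[\pi_i(Q)\mid Q_i=q]$, which is nonincreasing. Replacing $\hat Q_{j,t}$ by $Q^+_{j,t}$ for all $j\ne i$ can only increase $\pi_i(\hat Q_t)$. Given the past, $X_{i,t}$ and $\hat Q_{i,t}$, the result has mean at most $a(\hat Q_{i,t})+(n-1)\epsilon_t$. Two applications of (C2) give
\[
\sum_{t:I_t=i}X_{i,t}\le\sum_tX_{i,t}\,a(\hat Q_{i,t})+2n\beta .
\]
The set $\{a>z\}$ is an initial interval of $[0,1]$; let $r(z)$ be its length. By \eqref{eq:marg}, at most $Tr(z)+D$ rounds have $a(\hat Q_{i,t})>z$. By (C1) and \eqref{eq:quant}, at most $T(1-F(x))+\beta$ rounds have $X_{i,t}>x$. Therefore
\[
\sum_tX_{i,t}\,a(\hat Q_{i,t})\le T\int_0^1\!\!\int_0^1\min\{1-F(x),r(z)\}\,dz\,dx+D=TR_i(F)+D,
\]
where we used $\int_0^1\min\{q,r(z)\}\,dz=\int_0^qa=y_i(q)$. Adding $2n\beta\le D$ and the at most $D$ other items gives $U_i\le TR_i(F)+3D$. \qed

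\end{document}
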